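# Initialization-free Distributed Optimization of High-order Agents on Balanced Digraphs: A Sharp Law Relating Smoothness and Settling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one controller can solve the distributed optimization problem on every strongly connected balanced digraph of bounded degree, from every initial state, with stable equilibria and exponentially convergent outputs. The agents are anonymous, know nothing of the graph beyond a degree bound, and have strongly convex costs with known curvature bounds. We construct such a controller for high-order agents using real-time gradients. Linearly parameterized unknown dynamics are allowed, in which case the stability and rate statements need persistent excitation. We then show that every continuously differentiable, time-invariant or periodic controller with these properties contains a hidden slow mode, and we determine how fast the complete state can settle, uniformly near an equilibrium. For $C^1$ controllers, exactly the subexponential rates are attainable. For $C^{1,\alpha}$ controllers with $0<\alpha\le1$, the best power law is $t^{-1/\alpha}$. Finally, we prove that the equilibria of any correct anonymous controller encode those of the primal–dual optimal signal generator.

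## 1 Introduction

Distributed optimization asks a network of agents to agree on the minimizer of a sum of private costs. For physical agents, a useful method is embedded control [1, 2]. A generator computes the optimal signal, and each agent tracks it. Tang [1] used the generator

$$\dot r=-\nabla\tilde f(y)-L\lambda,\qquad \dot\lambda=Lr \tag{1}$$

with an adaptive tracker for high-order agents with unknown dynamics. Here $L$ is the graph Laplacian and $\nabla\tilde f(y)$ collects the gradients measured at the outputs. When $y=r$, this generator converges exponentially from every initial state on every connected undirected graph, with no tuning. Directed graphs were left open in [1].

Existing designs for digraphs give up part of this behavior. Gharesifard and Cortés [4] showed that the saddle-point dynamics of [3] can fail on balanced digraphs, and repaired them with a gain that depends on the graph. The algorithms in [5, 6] need initial values that sum to zero, so a state error can bias their limit permanently. The self-healing algorithms of Donato Ridgley, Freeman and Lynch [7] remove that constraint, but have a linearly growing internal state. Adaptive gains can replace knowledge of the graph [8], although convergence of each trajectory does not by itself make the equilibria stable.

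Some limitations are also known. Linear high-order consensus laws can lose stability as the network grows [9], and linearization gives time lower bounds for smooth averaging rules [10]. Structure theorems are available for linear time-invariant optimization algorithms [11, 12]. These results do not decide whether a nonlinear dynamic controller can do on digraphs what (1) does on undirected graphs.

We answer this question for anonymous agents on balanced digraphs of bounded degree. The contribution has three parts.

First, we give a generator that, combined with the tracker of [1], works on all these graphs with locally chosen gains, arbitrary initial states and bounded signals (Theorem 1). With known or persistently excited dynamics, all equilibria are stable and the outputs converge exponentially. With known dynamics, the exponent is at least proportional to the algebraic connectivity.

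Second, we prove that no $C^1$ time-invariant or periodic controller with these properties has an exponentially convergent state near any equilibrium of a network with smooth costs (Theorem 2). The attainable rate is set by the smoothness of the controller, and our design attains it (Corollary 1).

Third, we prove a converse to the embedded design: every correct controller reproduces the equilibria of (1) in its messages (Theorem 3).

Section 2 formulates the problem, Section 3 contains the results and proofs, Section 4 gives an example, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or its induced norm. For $v\in\mathbb R^N$, $\bar v$ is its mean and $\Pi v=v-\bar v\mathbf 1$. Scalar functions act on vectors componentwise, and $\nabla\tilde f(v)=\mathrm{col}(\nabla f_i(v_i))$. Digraphs have no loops or parallel edges. We set $a_{ij}=1$ if there is an edge from $j$ to $i$ and $a_{ij}=0$ otherwise, so that $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The letters $c,C$ denote positive constants that may depend on the network and change between formulas.

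## 2 Problem formulation

As in [1], agent $i\in\{1,\dots,N\}$, $N\ge2$, is described by

$$\dot x_{j,i}=x_{j+1,i}\ \ (j<n_i),\qquad \dot x_{n_i,i}=\theta_i^{\mathrm T}p_i(x_i,t)+u_i,\qquad y_i=x_{1,i}, \tag{2}$$

where $\theta_i$ is unknown. It measures $x_i$ and the real-time gradient $\nabla f_i(y_i)$ of its cost $f_i:\mathbb R\to\mathbb R$. Let $y^*$ minimize $f=\sum_if_i$.

**Assumption 1.** The known function $p_i$ is continuous. It is locally bounded and locally Lipschitz in $x_i$, uniformly in $t$.

**Assumption 2.** Each $f_i$ is $\underline l$-strongly convex with an $\overline l$-Lipschitz gradient.

**Assumption 3.** The digraph is strongly connected. At each node the in-degree equals the out-degree and is at most $d$.

The constants $\underline l,\overline l,d$ are fixed and known. Under Assumption 3, $\mathbf 1^{\mathrm T}L=0$ and

$$v^{\mathrm T}Lv=\tfrac12\sum_{i,j}a_{ij}(v_i-v_j)^2\ge\sigma|\Pi v|^2,\qquad |Lv|^2\le2d\,v^{\mathrm T}Lv, \tag{3}$$

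where $\sigma\in(0,2d]$ is the second smallest eigenvalue of $(L+L^{\mathrm T})/2$.

Fix a collection of plants. A *network* consists of a graph and costs satisfying these assumptions, with a plant from the collection at each node. Plants may be repeated.

A *protocol* gives each agent a finite-dimensional controller using only its own plant model, its degree and the known constants. If $\xi_i$ collects the plant and controller states, the closed loop has the form

$$\dot\xi_i=F_i\big(t,\xi_i,\nabla f_i(y_i),(m_j)_{j:a_{ij}=1}\big),\qquad m_i=m_i(\xi_i), \tag{4}$$

where $m_i$ is a broadcast message and $F_i$ is symmetric in the received messages. Thus agents have no unique identifiers and do not know $N$.

A protocol is $C^1$ if $F_i$, $m_i$ and their first derivatives in all arguments except $t$ are jointly continuous. It is $C^{1,\alpha}$ if these derivatives are also locally $\alpha$-Hölder in those arguments, uniformly in $t$.

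We allow small perturbations of both states and costs. For $b\in\mathbb R^N$, replace $f_i(y)$ by $f_i(y)-b_iy$ and call the new minimizer $y^*(b)$. Adding $\dot b=0$ to (4) gives the *extended system*, with state $\chi=(\xi,b)$.

An equilibrium $\xi^*$ is *regular* if $(\xi^*,0)$ is Lyapunov stable for the extended system and, for some $C,a>0$,

$$|y_i(t)-y^*(b)|\le Ce^{-at},\qquad i=1,\dots,N, \tag{5}$$

for all solutions starting at $t=0$ in some neighborhood of $(\xi^*,0)$.

A *rate* is a positive nonincreasing function $\rho(t)$ tending to zero. The equilibrium *settles at rate* $\rho$ if all solutions starting in some such neighborhood converge to equilibria and satisfy, with a common constant $C$,

$$|\xi(t)-\xi(\infty)|\le C\rho(t). \tag{6}$$

**Problem 1.** Find one protocol such that, on every network:

1. every solution is bounded and satisfies $y_i(t)\to y^*$ for all $i$;
2. every solution converges to an equilibrium, and every equilibrium is regular.

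Determine also the settling rates that such a protocol can have.

For the second requirement, our construction uses the following condition. It is vacuous when there are no unknown parameters.

**Assumption 4.** Each $p_i^*(t)=p_i(\mathrm{col}(y^*,0,\dots,0),t)$ has a bounded derivative and is persistently exciting. That is, $\int_t^{t+T_0}p_i^*p_i^{*\mathrm T}\,\mathrm d\tau\ge cI$ for some $c,T_0>0$ and all $t\ge0$.

## 3 Main Results

We first construct and analyze the controller. We then prove the matching limits on the settling rate and the converse theorem.

### 3.1 Embedded Control Design

The tracker is that of [1]. Choose $k_i\in\mathbb R^{n_i}$ so that the companion matrix $A_i$ with last row $k_i^{\mathrm T}$ is Hurwitz, and solve $A_i^{\mathrm T}P_i+P_iA_i=-2I$. Let $e_{1i}$ and $e_{2i}$ be the first and last unit vectors of $\mathbb R^{n_i}$. Set

$$\begin{aligned}
\hat x_i&=\mathrm{col}(x_{1,i}-r_i,\ \varepsilon_ix_{2,i},\ \dots,\ \varepsilon_i^{n_i-1}x_{n_i,i}),\\
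u_i&=-\hat\theta_i^{\mathrm T}p_i(x_i,t)+\varepsilon_i^{-n_i}k_i^{\mathrm T}\hat x_i,\qquad
\dot{\hat\theta}_i=p_i(x_i,t)e_{2i}^{\mathrm T}P_i\hat x_i .
\end{aligned} \tag{7}$$

With $\tilde\theta_i=\theta_i-\hat\theta_i$, the error system is

$$\dot{\hat x}_i=\varepsilon_i^{-1}A_i\hat x_i+\varepsilon_i^{n_i-1}e_{2i}p_i^{\mathrm T}\tilde\theta_i-e_{1i}\dot r_i,\qquad
\dot{\tilde\theta}_i=-p_ie_{2i}^{\mathrm T}P_i\hat x_i. \tag{8}$$

For the generator, choose a continuous function $\omega$ on $[0,\infty)$ that is $C^1$ on $(0,\infty)$ and satisfies

$$\omega(0)=0,\qquad 0<\omega(s)\le1,\qquad 0\le s\omega'(s)\le2\omega(s)\quad(s>0). \tag{9}$$

Put $\phi(s)=s\,\omega(|s|)$ and $\Phi(s)=\int_0^s\phi$. By (9), $\omega(\kappa s)\ge\kappa^2\omega(s)$ for $0\le\kappa\le1$. It follows that $\phi$ is $C^1$ and

$$0\le\phi'(s)\le3\omega(|s|),\qquad \tfrac14s\phi(s)\le\Phi(s)\le\tfrac12s\phi(s). \tag{10}$$

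Let $\psi$ be a smooth dead zone with $s\psi(s)\ge0$, $\psi(s)=0$ for $|s|\le1$, and $\psi(s)=s$ for $|s|\ge2$. With $\beta=2/\underline l$, the generator is

$$\begin{aligned}
\dot r_i&=-\nabla f_i(y_i)-(L\lambda)_i,\\
\dot\lambda_i&=\beta\dot r_i+r_i-\eta_i,\\
\dot\eta_i&=-(L\eta)_i-\phi(\zeta_i),\\
\dot\zeta_i&=-(L\zeta)_i+\eta_i-r_i-\phi(\zeta_i)-\psi(\gamma_i^2\zeta_i),\\
\dot\gamma_i&=\phi(\zeta_i)^2 .
\end{aligned} \tag{11}$$

Agent $i$ broadcasts $(\lambda_i,\eta_i,\zeta_i)$. All initial values are arbitrary.

**Remark 1.** With $\eta=0$, the first two equations are an algorithm of the type in [5], with the integrator and the Laplacian exchanged as in [7]. The mean of $\lambda$ then grows like $y^*t$. The new element is the nonlinear oscillator $(\eta,\zeta)$, which learns and cancels this drift. Since $\phi'(0)=0$, it closes no feedback loop in the linearization. The variable $\gamma_i$ is a classical high-gain adaptation [13], used here only against large oscillations.

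### 3.2 Solvability Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold. There is $\varepsilon_0>0$, depending only on $\underline l,\overline l,d$, such that the controller (7), (11) with $0<\varepsilon_i\le\varepsilon_0/(1+|P_i|^2)$ has the following properties.

**(a)** Every solution is bounded, $y_i(t)\to y^*$, and the generator state converges.

**(b)** If Assumption 4 also holds, every solution converges to an equilibrium and every equilibrium is regular. Solutions of the extended system starting near an equilibrium satisfy

$$|\xi(t)-\xi(\infty)|\le CW(t),\qquad 0\le W\le1,\qquad \dot W\le-cW\omega(W), \tag{12}$$

with common constants $c,C$.

**(c)** If there are no unknown parameters, (5) holds with $a=c_1\sigma$, where $c_1>0$ depends only on $\underline l,\overline l,d$ and $\max_i|P_i|$.

**Proof.** *Step 1: the optimization loop.* Let $g_i(s)=f_i(s)-s^2/(2\beta)$. The difference quotients of $\nabla g_i$ lie in $[\underline l/2,\overline l]$. Define $v,w,z,q,e\in\mathbb R^N$ by

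$$v=L(\lambda-\beta r),\qquad w=-v-r/\beta,\qquad \nabla g_i(z_i)=w_i,$$

$$q_i=\nabla g_i(r_i)-\nabla g_i(z_i)=\nabla f_i(r_i)+v_i,\qquad e=\nabla\tilde f(y)-\nabla\tilde f(r).$$

Then $|e|\le\overline l|\hat x|$ and $\dot v=L(r-\eta)$. Hence

$$\dot r=-q-e-\beta Lr,\qquad \beta\dot w=q+e+\beta L\eta .$$

We use a Bregman function, in the spirit of [14]:

$$V_1=\tfrac12|r-y^*\mathbf 1|^2+\beta\sum_i\big[g_i(y^*)-g_i(z_i)-w_i(y^*-z_i)\big].$$

The $i$th bracket is comparable to $(z_i-y^*)^2$. As a function of $w_i$, it is $C^1$ with derivative $z_i-y^*$. Therefore

$$\dot V_1=-\beta r^{\mathrm T}Lr-(r-z)^{\mathrm T}(q+e)+\beta(z-y^*\mathbf 1)^{\mathrm T}L\eta .$$

Put $D=r^{\mathrm T}Lr+|r-z|^2$. By (3) and Young's inequality, there are $c_0,C_0>0$ depending only on $\underline l,\overline l,d$ such that

$$\dot V_1\le-2c_0D+C_0|\hat x|^2+\beta(z-y^*\mathbf 1)^{\mathrm T}L\eta,\qquad |\dot r|^2\le C_0(D+|\hat x|^2). \tag{13}$$

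As in [1], the function $\hat V_i=\hat x_i^{\mathrm T}P_i\hat x_i+\varepsilon_i^{n_i-1}|\tilde\theta_i|^2$ satisfies

$$\dot{\hat V}_i=-\frac2{\varepsilon_i}|\hat x_i|^2-2\hat x_i^{\mathrm T}P_ie_{1i}\dot r_i
\le-\Big(\frac2{\varepsilon_i}-\frac{C_0}{c_0}|P_i|^2\Big)|\hat x_i|^2+\frac{c_0}{C_0}\dot r_i^2 .$$

Choose $\varepsilon_0$ so that $2/\varepsilon_i\ge C_0|P_i|^2/c_0+C_0+2c_0$. Then $V_2=V_1+\sum_i\hat V_i$ obeys

$$\dot V_2\le-c_0(D+|\hat x|^2)+C|z-y^*\mathbf 1|\,|\Pi\eta| . \tag{14}$$

We have $\mathbf 1^{\mathrm T}v=0$ for every state, so $\sum_i\nabla f_i(r_i)=\mathbf 1^{\mathrm T}q$. Strong convexity gives

$$\sqrt N\,\underline l\,|\bar r-y^*|\le\overline l\,(|\Pi r|+|r-z|).$$

Together with (3), this yields

$$V_1\le C_0'D/\sigma, \tag{15}$$

where $C_0'$ depends only on $\underline l,\overline l,d$.

*Step 2: global convergence.* Let $Z=\mathrm{col}(r-y^*\mathbf 1,\,z-y^*\mathbf 1,\,\hat x,\,\Pi\eta)$ and $s=\bar\eta-y^*$. In this step, write $\phi=\phi(\zeta)$ and $\psi=\mathrm{col}(\psi(\gamma_i^2\zeta_i))$. We have

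$$\tfrac{\mathrm d}{\mathrm dt}|\Pi\eta|^2\le-2\sigma|\Pi\eta|^2+2|\Pi\eta||\Pi\phi|. \tag{16}$$

By (14)–(16), for large $K$ the derivative of $V_2+K|\Pi\eta|^2$ is at most $-c|Z|^2+C|\Pi\phi|^2$. Moreover,

$$\tfrac{\mathrm d}{\mathrm dt}\Big[\tfrac N2s^2+\sum_i\Phi(\zeta_i)\Big]
=-|\phi|^2-\phi^{\mathrm T}L\zeta-\phi^{\mathrm T}\psi+\phi^{\mathrm T}(\Pi\eta-r+y^*\mathbf 1).$$

Let $V$ be the bracketed function plus a large multiple of $V_2+K|\Pi\eta|^2$. Then, for some $C_1>0$,

$$\dot V\le-|Z|^2-\tfrac12|\phi|^2-\phi^{\mathrm T}L\zeta-\phi^{\mathrm T}\psi+C_1|\Pi\phi|^2 . \tag{17}$$

Balance and convexity of $\Phi$ give

$$\phi^{\mathrm T}L\zeta=\sum_{i,j}a_{ij}\big[\Phi(\zeta_j)-\Phi(\zeta_i)-\phi_i(\zeta_j-\zeta_i)\big]\ge0 .$$

Choose $\delta>0$ with $3C_1\omega(\delta)\le\sigma$, and $\Gamma>0$ with $\Gamma^2=\max\{2/\delta,C_1N\}$. There are two cases.

- Suppose all $|\zeta_i|\le\delta$. By (10), each bracket above is at least $(\phi_i-\phi_j)^2/(6\omega(\delta))$. Then (3) gives $\phi^{\mathrm T}L\zeta\ge C_1|\Pi\phi|^2$.
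- Otherwise, let $i$ maximize $|\zeta_i|$, so that $|\Pi\phi|^2\le N\phi_i^2$. If $|\gamma_i|\ge\Gamma$, then $\phi_i\psi_i=\gamma_i^2\zeta_i\phi_i\ge C_1N\phi_i^2$.

In both cases, (17) implies

$$\dot V\le-|Z|^2-\tfrac12|\phi|^2+C_1N\sum_{i:\,|\gamma_i|<\Gamma}\dot\gamma_i .$$

Each $\gamma_i$ is nondecreasing, so the last term has integral at most $2C_1N^2\Gamma$. Thus $V$ is bounded and $Z,\phi$ are square integrable. This bounds every state except possibly $\bar\lambda$, whose derivative is bounded. The solution therefore exists for all $t\ge0$.

By Assumption 1, $Z$ and $\phi$ are uniformly continuous in time. Barbalat's lemma gives $Z\to0$ and $\zeta\to0$. In particular, $y_i\to y^*$. Also $\gamma$ converges, and $\psi=0$ for all large $t$.

Now $\dot{\bar\zeta}=s+o(1)$, $\dot s\to0$ and $\bar\zeta\to0$. Integration over $[t,t+1]$ shows that $s\to0$. Convergence of $r$ and $z$ gives convergence of $L\lambda$, hence of $\Pi\lambda$. Finally,

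$$\tfrac{\mathrm d}{\mathrm dt}\,\mathbf 1^{\mathrm T}(\lambda-\beta r+\zeta-\eta)=-\mathbf 1^{\mathrm T}\psi, \tag{18}$$

so $\bar\lambda$ converges. This proves (a).

*Step 3: exponential convergence of the outputs.* Consider (8) with $p_i=p_i^*(t)$ and $\dot r_i=0$. This linear adaptive system is uniformly exponentially stable when $p_i^*$ is bounded, has a bounded derivative and is persistently exciting [15]. By (a), the actual system (8) differs from it by an input tending to zero. Hence $\tilde\theta\to0$, and the solution converges to an equilibrium.

Applied to constant solutions, this shows that $Z,\tilde\theta,\zeta,s$ vanish at every equilibrium. Fix one equilibrium. Allow a small $b$, define all variables using the perturbed costs and $y^*(b)$, and put

$$Y=\mathrm{col}(Z,\tilde\theta,\Pi\zeta).$$

We work in a region where $Y,s,\bar\zeta,b$ are small and $\gamma$ is within distance one of its equilibrium value. There $\psi=0$ and $|\Pi\phi(\zeta)|=o(1)|Y|$. Here $o(1)$ can be made arbitrarily small, uniformly in $t$, by shrinking the region.

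The linear adaptive system has a time-varying quadratic Lyapunov function $S_i$, comparable to $|\hat x_i|^2+|\tilde\theta_i|^2$, whose derivative is $-2(|\hat x_i|^2+|\tilde\theta_i|^2)$ [16, Theorem 4.12]. Along (8),

$$\dot S_i\le-|\hat x_i|^2-|\tilde\theta_i|^2+C\dot r_i^2+o(1)|Y|^2 .$$

Let $V_3$ be $V_2$ plus a small multiple of $\sum_iS_i$. By (11) and (13)–(16), for some $a\in(0,\sigma/2]$,

$$\begin{aligned}
\dot V_3&\le-4aV_3+C\sqrt{V_3}\,|\Pi\eta|+o(1)|Y|^2,\\
\tfrac{\mathrm d}{\mathrm dt}|\Pi\eta|^2&\le-4a|\Pi\eta|^2+o(1)|Y|^2,\\
\tfrac{\mathrm d}{\mathrm dt}|\Pi\zeta|^2&\le-4a|\Pi\zeta|^2+C|\Pi\zeta|\big(|\Pi\eta|+\sqrt{V_3}\big)+o(1)|Y|^2 .
\end{aligned}$$

Set $U=V_3+K|\Pi\eta|^2+K^{-1}|\Pi\zeta|^2$, which is comparable to $|Y|^2$. The cross terms in $\dot U$ total at most $CK^{-1/2}U$. Taking $K$ large and then shrinking the region gives

$$\dot U\le-2aU. \tag{19}$$

Without unknown parameters we may take $V_3=V_2$. Then (14) and (15) allow $a=c_1\sigma$, as stated in (c).

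*Step 4: the slow mode.* In the same region,

$$\dot s=-\phi(\bar\zeta)+O(|Y|),\qquad \dot{\bar\zeta}=s-\phi(\bar\zeta)+O(|Y|). \tag{20}$$

Let $E=s^2/2+\Phi(\bar\zeta)$ and $h(E)=\omega(\Phi^{-1}(E))$, with the inverse taken on $[0,\infty)$. From (9) and (10),

$$0\le Eh'\le h\le1,\qquad h\bar\zeta^2\le4E,\qquad |s\bar\zeta|h\le3E .$$

Thus $G=E-s\bar\zeta\,h(E)/16$ is $C^1$ and satisfies $E/2\le G\le2E$.

First omit the $O(|Y|)$ terms in (20), and write $\phi=\phi(\bar\zeta)$. Then $\dot E=-\phi^2$. Since $\phi^2\le\bar\zeta\phi$, we also have $s^2-s\phi-\bar\zeta\phi\ge E-2\bar\zeta\phi$. Therefore

$$\begin{aligned}
\dot G&=-\phi^2\Big(1-\frac{s\bar\zeta h'}{16}\Big)-\frac h{16}(s^2-s\phi-\bar\zeta\phi)\\
&\le-\frac{\phi^2}2+\frac{h\bar\zeta\phi}8-\frac{hE}{16}
\le\frac{h^2\bar\zeta^2}{128}-\frac{hE}{16}\le-\frac{hE}{32}.
\end{aligned}$$

The omitted terms add at most $C|Y|$. For large $K'$, inequality (19) shows that $J=G+K'\sqrt U$ satisfies

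$$\dot J\le-Eh(E)/32-\sqrt U\le-cJh(J),$$

with upper right derivatives where needed. The last inequality uses $h\le1$ and $h(\kappa E)\le\kappa h(E)$ for $\kappa\ge1$.

Put $W=\Phi^{-1}(J)$. By (10),

$$\dot W\le-c\phi(W),\qquad |Y|+|s|+|\bar\zeta|\le CW .$$

Also $|\dot\gamma|\le C\phi(W)$, so the variation of $\gamma$ after time $t$ is at most $CW(t)$. Hence solutions starting close enough to the equilibrium never leave the region.

The vector $\Pi\lambda$ is controlled by $Z$, and $\bar\lambda$ is controlled by (18). This proves (12). Since $W(0)\to0$ as the initial point approaches $(\xi^*,0)$, it also proves stability. Finally, (19) gives (5). ∎

**Remark 2.** The proof also covers weight-balanced graphs with weighted degrees at most $d$. Even on undirected graphs, it makes the high-gain parameter independent of the graph, whereas the proof in [1] chooses it from graph-dependent constants.

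### 3.3 Limits on the Settling Rate

The slow mode (20) cannot be removed by a different design. To prove this we need two lemmas. The first bounds convergence along neutral directions by a volume argument.

**Lemma 1.** Let $0$ be a Lyapunov stable fixed point of a $C^1$ map $\mathcal F$. Let $E$ be the real spectral subspace of $M=D\mathcal F(0)$ for the eigenvalues of modulus one. Let $g$ be a $C^1$ vector function with $Dg(0)|_E\ne0$, and suppose $|g(\mathcal F^k(\chi))|\le\rho_k$ for all $k\ge0$ and all $\chi$ near $0$.

**(i)** Then $\liminf_k k^{-1}\log\rho_k\ge0$.

**(ii)** Suppose also that $D\mathcal F$ is $\alpha$-Hölder and has exactly $\dim E$ eigenvalues of modulus one, counted with multiplicity, at every nearby fixed point. Suppose each nearby orbit converges to a fixed point $\chi_\infty$, with $|\mathcal F^k(\chi)-\chi_\infty|\le\rho_k$. Then $\limsup_k k^{1/\alpha}\rho_k>0$.

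**Proof.** Stability excludes eigenvalues of modulus greater than one. Let $P$ be the spectral projector onto $E$. Choose an inner product for which the minimum gain of $M$ on $E$ exceeds its norm on $\ker P$. Fix a unit vector $e\in E$ with $Dg(0)e\ne0$, and take a narrow cone

$$\mathcal C=\{x:\ |(I-P)x|\le\delta|Px|\}.$$

Every matrix close enough to $M$ maps $\mathcal C\setminus\{0\}$ into itself. Choose a small ball $B$ about $0$ on which $D\mathcal F$ is that close to $M$. By stability, there is a ball $B_E\subset E$ about $0$ whose orbits stay in $B$.

Integrating $D\mathcal F$ along segments shows that $\mathcal F^k(\chi)-\mathcal F^k(\chi')\in\mathcal C\setminus\{0\}$ for distinct $\chi,\chi'\in B_E$. Hence $P\mathcal F^k$ is injective on $B_E$. Likewise, $X_k=D\mathcal F^k(\chi)|_E$ is injective with range in $\mathcal C$.

Suppose two points of $\mathcal F^k(B_E)$ have projections that differ by $se$. For small $\delta$ and $B$, their $g$-values differ by at least $c|s|$. So each line parallel to $e$ meets the set $P\mathcal F^k(B_E)\subset PB$ in a set of diameter at most $C\rho_k$. Fubini's theorem and a change of variables give

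$$\int_{B_E}|\det PX_k|\,\mathrm d\chi\le C\rho_k. \tag{21}$$

The cone condition gives $PX_{k+1}=(M|_E+R_k)PX_k$ with $|R_k|\le C\sup_B|D\mathcal F-M|$. Also $|\det M|_E|=1$. For any $\kappa>0$, shrinking $B$ therefore gives $|\det PX_k|\ge e^{-\kappa k}$. With (21), this proves (i).

For (ii), fix $\chi\in B_E$ and let $M_\infty=D\mathcal F(\chi_\infty)$. By hypothesis, its spectral projector $P_\infty$ for the unit circle has rank $\dim E$, so it is close to $P$. Let $E_\infty$ be its range. Then

$$P_\infty X_{k+1}=(M_\infty|_{E_\infty}+R_k')P_\infty X_k,$$

where $R_k'$ is uniformly small, $|R_k'|\le C\rho_k^\alpha$, and $|\det M_\infty|_{E_\infty}|=1$.

On $\mathcal C$, both $|Px|$ and $|P_\infty x|$ are comparable to $|x|$. Taking determinants in orthonormal bases and using (21), we obtain

$$\rho_k\ge c\exp\Big(-C\sum_{j<k}\rho_j^\alpha\Big).$$

If $\rho_k=o(k^{-1/\alpha})$, the sum is $o(\log k)$. Then $\rho_k\ge k^{-o(1)}$, a contradiction. ∎

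The second lemma expresses the obstruction caused by one-way communication.

**Lemma 2.** Let $M(\mu)$ be an entire matrix function. Let $H$ and $H_0\ne0$ be row vectors such that $H_0M(\mu)=H_0$ for all $\mu$, and $H=H_0$ on $\ker(M(0)-I)$. Suppose that, for $\mu$ in a dense subset $\mathcal Z$ of the circle $|\mu-1|=1$:

- the spectral radius of $M(\mu)$ is at most one;
- $H$ vanishes on the generalized eigenspace of $M(\mu)$ for the eigenvalue $1$.

Then $M(0)$ has a Jordan block of size at least two at $1$.

**Proof.** The entire functions $\operatorname{tr}M(\mu)^k$ are bounded on the circle, uniformly in $k$. The maximum principle extends this bound to the disc $|\mu-1|\le1$. Hence the spectral radius is at most one throughout that disc.

Suppose $1$ is a semisimple eigenvalue of $M(0)$. Let the columns of $X_0$ form a basis of its eigenspace. Applying the Riesz projector of $M(\mu)$ for the eigenvalues near $1$ to $X_0$ gives a holomorphic basis $X(\mu)$ with

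$$M(\mu)X(\mu)=X(\mu)\big(I+\mu K(\mu)\big),$$

where $K$ is holomorphic near $0$.

From $H_0M(\mu)=H_0$ we get $H_0X_0\ne0$ and $H_0X_0K(0)=0$. Let $Q(\mu)$ be the Riesz projector of $K(\mu)$ for the eigenvalues near $0$. Then

$$HX_0Q(0)=H_0X_0Q(0)=H_0X_0\ne0. \tag{22}$$

Let $w_j(\mu)$ be the eigenvalues of $M(\mu)$ on the range of $X(\mu)Q(\mu)$. The function

$$\tau(\mu)=\sum_j(w_j(\mu)-1)=\mu\operatorname{tr}\big(K(\mu)Q(\mu)\big)$$

is holomorphic and is $O(\mu^2)$. Its real part is nonpositive at points of the disc near $0$.

The disc contains an initial segment of every ray with $|\arg\mu|<\pi/2$. A nonzero leading term of order at least two would have positive real part on one of these rays. Thus $\tau\equiv0$.

Since $|w_j|\le1$, every $w_j$ equals $1$ for small $\mu\in\mathcal Z$. For such $\mu$, therefore, $HX(\mu)Q(\mu)=0$. Letting $\mu\to0$ contradicts (22). ∎

**Theorem 2.** Consider a time-invariant or $T$-periodic $C^1$ protocol (4) for which every equilibrium of every network is regular. Let $\xi^*$ be an equilibrium of a network with $C^2$ costs.

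**(a)** The derivative of the period map of the extended system at $(\xi^*,0)$ has a Jordan block of size at least two at $1$. For time-invariant protocols, take $T=1$.

**(b)** If $\xi^*$ settles at rate $\rho$, then $t^{-1}\log\rho(t)\to0$.

**(c)** If in addition the protocol and the gradients $\nabla f_i$ are $C^{1,\alpha}$ with $0<\alpha\le1$, then $\limsup_{t\to\infty}t^{1/\alpha}\rho(t)>0$.

**Proof.** *Step 1: chaining copies of the network.* We use a graph covering, a standard device for anonymous networks [17]. Choose an edge from $j$ to $i$. Take $n$ copies of the network, indexed by $k\in\mathbb Z/n$. Redirect the chosen edge so that it runs from $j$ in copy $k-1$ to $i$ in copy $k$.

All degrees are preserved. In the original graph, shortest paths from $i$ and shortest paths to $j$ avoid the chosen edge. Hence the new graph is strongly connected. Placing $\xi^*$ in each copy gives an equilibrium, which is regular by hypothesis.

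Its extended linearization has the form

$$\dot\chi_k=A(t)\chi_k+B(t)(\chi_{k-1}-\chi_k),$$

where $A(t)$ is the extended linearization of the original network and $B(t)$ is the contribution of the chosen edge.

If $\kappa^n=1$, the subspace $\chi_k=\kappa^{-k}\chi_0$ is invariant. On it, $\dot\chi_0=(A-\mu B)\chi_0$ with $\mu=1-\kappa$. Let $M(\mu)$ be the transition matrix of this equation over one period. It is entire in $\mu$.

*Step 2: the Jordan block.* Let $H$ and $H_0$ be the derivatives of $y_1$ and $y^*(b)$ with respect to the extended state of the original network. Thus $H_0(\xi,b)=\mathbf 1^{\mathrm T}b/f''(y^*)$. Since $b$ is constant, $H_0M(\mu)=H_0$.

By (5) and Lemma 1(i), the derivative of each output error vanishes on the spectral subspace for the unit circle. On the original network, this gives $H=H_0$ on $\ker(M(0)-I)$.

On the chained network, the minimizer depends on the cost perturbations only through their sum. This sum vanishes on each mode with $\kappa\ne1$. So $H$ vanishes on the generalized eigenspace of $M(1-\kappa)$ at $1$. By stability, this matrix has spectral radius at most one.

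The roots of unity other than $1$ are dense in the unit circle. Lemma 2 proves (a).

*Step 3: the rates.* Let $\mathcal F$ be the period map and put $g(\chi)=\mathcal F(\chi)-\chi$. By (a), $Dg$ does not vanish on the spectral subspace for the unit circle. By (6), $|g(\mathcal F^k(\chi))|\le2C\rho(kT)$. Lemma 1(i) and monotonicity of $\rho$ prove (b).

For (c), $D\mathcal F$ is locally $\alpha$-Hölder by the variational equation. Take an open neighborhood on which (6) holds. All fixed points of $\mathcal F$ in it are equilibria. Choose one at which $D\mathcal F$ has the fewest eigenvalues of modulus one. This number is upper semicontinuous, so it is the same at all nearby fixed points.

The chosen point is an equilibrium of a network with perturbed costs. It is therefore regular, and (a) applies to it. Lemma 1(ii) at this point proves (c). ∎

**Remark 3.** The proof does not use the form (2), so it covers any finite-dimensional plants that give a closed loop (4). For $d=1$, it uses only directed cycles. The bound concerns the worst case in each neighborhood of an equilibrium. Individual trajectories may settle faster.

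The two theorems match.

**Corollary 1.** Suppose the plants have smooth basis functions with a common period $T$ in time, and Assumption 4 holds for every value of $y^*$. This includes integrator chains with unknown constant and sinusoidal disturbances of known commensurate frequencies. Consider $T$-periodic protocols solving Problem 1, and their equilibria on networks with smooth costs.

1. A $C^1$ protocol for which all these equilibria settle at a given rate $\rho$ exists if and only if $t^{-1}\log\rho(t)\to0$.
2. For $0<\alpha\le1$ and $\nu>0$, a $C^{1,\alpha}$ protocol for which they all settle at rate $(1+t)^{-\nu}$ exists if and only if $\nu\le1/\alpha$.

**Proof.** Necessity follows from Theorem 2.

For sufficiency in 2, take $\omega(s)=s^\alpha/(1+s^\alpha)$. Then (9) holds, $\phi$ is $C^{1,\alpha}$, and (12) gives $W(t)\le C(1+t)^{-1/\alpha}$.

For sufficiency in 1, choose $t_j\uparrow\infty$ such that $\rho(t)\ge\exp(-4^{-j}t)$ for $t\ge t_j$. Set

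$$\omega(s)=\sum_{j\ge1}2^{-j}\frac{s}{s+e^{-t_j}},$$

which satisfies (9). Let $t\in[t_j,t_{j+1}]$. If $W(t)\le e^{-t}$, then $W(t)\le\rho(t)$. Otherwise $W\ge e^{-t_{j+1}}$ on $[0,t]$, so $\omega(W)\ge2^{-j-2}$ there. For all large $j$, (12) then gives

$$W(t)\le\exp(-c\,2^{-j-2}t)\le\rho(t).$$

The remaining bounded time interval is absorbed into the constant in (6). ∎

**Remark 4.** Taking $\omega(s)=s^2/(1+s^2)$ gives a $C^\infty$ generator with settling rate $t^{-1/2}$. For $C^\infty$ protocols, Theorem 2 excludes every rate $o(t^{-1})$. The best exponent in this class is not determined here.

### 3.4 Necessity of the Embedded Structure

We now show that the variables $r_i$ and $\lambda_i$ of (1) are present at the equilibria of every correct design. This is an internal model principle in the spirit of [18], and it needs no linearity or smoothness.

**Theorem 3.** Suppose a protocol (4) satisfies $y_i=y^*$ at every equilibrium of every network. Then there are real functions $R$ and $\Lambda$ of a message, independent of the network, such that at every equilibrium

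$$y_i=R(m_i),\qquad \nabla f_i(y_i)+\sum_ja_{ij}\big(\Lambda(m_i)-\Lambda(m_j)\big)=0 .$$

Thus $r_i=R(m_i)$, $\lambda_i=\Lambda(m_i)$ is an equilibrium of (1). No regularity of $R$ or $\Lambda$ is asserted.

**Proof.** A *cell* is the record of one agent at an equilibrium of some network: its plant, cost, state and multiset of received messages. Suppose cells are placed on a balanced digraph so that each receives its recorded messages. Every connected component of a balanced digraph is strongly connected, so each component is a network at equilibrium.

*Step 1: construction of $R$.* Suppose two cells broadcast the same message. Take disjoint copies of their networks, choose an outgoing edge of each cell, and exchange the tails of these two edges. The result is balanced and connected, and all received messages are unchanged. Hence the two cells have the same output. This defines $R$ on all equilibrium messages, and we set $R=0$ elsewhere.

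*Step 2: construction of $\Lambda$.* Work in the rational vector space with one basis element $[m]$ for each message. For a cell $e$ broadcasting $m_e$, let $g_e$ be its gradient value and put

$$\partial e=\sum_{m\text{ received by }e}\big([m]-[m_e]\big).$$

We claim that $\sum_e n_e\partial e=0$ implies $\sum_e n_eg_e=0$ for every finite family of integers $n_e$.

First let all $n_e\ge0$, and take $n_e$ copies of each cell. The relation says that each message is requested exactly as often as the total degree of the cells broadcasting it. Matching requests to senders gives a balanced multigraph.

Number its edges $1,\dots,K$. Take $K+1$ copies of its vertices, and let edge $k$ run from copy $a$ to copy $a+k$ modulo $K+1$. The resulting digraph has no loops or parallel edges, and each cell receives its recorded messages. Optimality on each component gives $\sum_en_eg_e=0$.

The cells of any one network at equilibrium satisfy both $\sum\partial e=0$ and $\sum g_e=0$. Adding enough such relations removes all negative coefficients, which proves the claim.

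Therefore $\partial e\mapsto g_e$ defines a rational-linear map from the span of the $\partial e$ to $\mathbb R$. Extend it to the whole space, and let $\Lambda(m)$ be its value at $[m]$. Then $g_e=\sum_m(\Lambda(m)-\Lambda(m_e))$, as required. ∎

## 4 Example

We illustrate the results by direct calculation. Consider the generators alone, with $y=r$ and $f_i(y)=(y-c_i)^2/2$, on a cycle of $N$ nodes. Put $\vartheta=2\pi/N$.

For generator (1), a Laplacian eigenvalue $\mu$ gives the characteristic equation $s^2+s+\mu^2=0$. On the undirected cycle, the slowest nonzero root is asymptotic to $-\vartheta^4$. On the directed cycle, $\mu=1-e^{\mathrm i\vartheta}$ gives a root with real part $\vartheta^2+O(\vartheta^3)$. Thus (1) is unstable on long directed cycles.

For generator (11) with $\beta=2$, the equation for $(r,\lambda,\eta,\zeta)$ is

$$(s+\mu)^2\big(s^2+(1+2\mu)s+\mu\big)=0 .$$

Its small roots are $-\mu$ and $-\mu+\mu^2+O(\mu^3)$. On both cycles, the slowest disagreement modes therefore decay at a rate of order $N^{-2}$.

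For identical costs and synchronous states with $r=y^*\mathbf 1$, the remaining motion is

$$\ddot\zeta+\phi'(\zeta)\dot\zeta+\phi(\zeta)=0 .$$

This oscillation is invisible in the outputs. Its linearization $\ddot\zeta=0$ is the Jordan block required by Theorem 2.

Theorem 1(a) also applies to the uncertain Van der Pol agents of [1] on every graph satisfying Assumption 3. If their damping term is known and cancelled, the remaining regressor at the optimum is $\mathrm{col}(-y^*,\sin t,\cos t)$. It is persistently exciting when $y^*\ne0$, and then Theorem 1(b) applies as well.

## 5 Conclusions

One locally tuned controller solves the distributed optimization problem for the agents of [1] on all strongly connected balanced digraphs of bounded degree, from arbitrary initial states. With known or persistently excited dynamics, its equilibria are stable and its outputs converge exponentially. Every anonymous $C^1$ time-invariant or periodic controller with these properties has a hidden slow mode. Its state can settle at any subexponential rate and no faster, and the best power law in the class $C^{1,\alpha}$ is $t^{-1/\alpha}$. Unbalanced graphs, output feedback, merely Lipschitz controllers and the best exponent for $C^\infty$ controllers are not settled here.

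## References

[1] Y. Tang, "Distributed optimization for a class of high-order nonlinear multi-agent systems with unknown dynamics," arXiv:1902.00862, 2019.

[2] Y. Tang, Z. Deng, and Y. Hong, "Optimal output consensus of high-order multiagent systems with embedded technique," *IEEE Trans. Cybernetics*, vol. 49, 2019.

[3] J. Wang and N. Elia, "A control perspective for centralized and distributed convex optimization," in *Proc. IEEE CDC–ECC*, 2011.

[4] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[5] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[6] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Trans. Automatic Control*, vol. 66, 2021.

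[7] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

[8] Z. Li, Z. Ding, J. Sun, and Z. Li, "Distributed adaptive convex optimization on directed graphs via continuous-time algorithms," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[9] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[10] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[11] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," arXiv:2206.07096, 2022.

[12] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, "Structure, analysis, and synthesis of first-order algorithms," arXiv:2603.24795, 2026.

[13] J. C. Willems and C. I. Byrnes, "Global adaptive stabilization in the absence of information on the sign of the high frequency gain," in *Analysis and Optimization of Systems*, Springer, 1984.

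[14] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: the continuous-time case," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[15] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, 1977.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[17] D. Angluin, "Local and global properties in networks of processors," in *Proc. ACM STOC*, 1980.

[18] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.
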